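# CLT FOR LINEAR SPECTRAL STATISTICS OF SAMPLE COVARIANCE MATRICES BY A TELESCOPING DETERMINANT

Claude

*Autonomous unpublished manuscript*

Let $B_n=(1/N)T_n^{1/2}X_nX_n^*T_n^{1/2}$, where the $n\times N$ matrix $X_n$ has i.i.d. entries from a fixed standardized law with finite fourth moment, and $n/N\to c>0$. The matrices $T_n$ are nonrandom, nonnegative definite and bounded in norm, with convergent spectral distributions. Bai and Silverstein (2004) proved that the centered linear spectral statistics of $B_n$ are tight for test functions analytic on an interval that asymptotically contains the spectrum. They obtained Gaussian limits when $X_n$ and $T_n$ are real with $\mathsf EX_{11}^4=3$, and when $\mathsf EX_{11}^2=0$ and $\mathsf E|X_{11}|^4=2$. We give a short proof of their theorem under the same assumptions. The rank-one terms of $B_n$ are exchanged, one at a time, for a nonrandom multiple of $T_n$. The log-determinant telescopes along this path, and a single second-order expansion yields the tightness, the mean and the covariance.

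*AMS subject classifications.* Primary 60B20, 60F05; secondary 62H99.

*Key words and phrases.* Linear spectral statistics, sample covariance matrix, log-determinant, martingale, Stieltjes transform.

## 1. Introduction.

Many statistics of multivariate analysis are sums of a function over the eigenvalues of a sample covariance matrix. When the dimension is comparable to the sample size, tests based on them are calibrated by the central limit theorem of Bai and Silverstein (2004). The proof of that theorem is long. One special case, however, is elementary, and it suggests how to proceed in general.

Let $X$ be $n\times N$ with independent standard normal entries, where $n/N\to c\in(0,1)$. The determinant of $XX^*$ is a product of independent chi-square variables, so

$$\ln\det\frac1NXX^*=\sum_{j=1}^n\ln\frac{N-j+1}{N}+\sum_{j=1}^n\ln(1+u_j),$$

where the $u_j$ are independent and centered, with variances $2/(N-j+1)$. Expand $\ln(1+u_j)$ to second order. The linear terms give a Gaussian limit with variance $-2\ln(1-c)$, and the quadratic terms shift its mean by a constant. We shall find a factorization that does the same for a general population matrix, general entries and general analytic test functions.

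The matrices considered are

$$B_n=\frac1NT_n^{1/2}X_nX_n^*T_n^{1/2},$$

with $T_n^{1/2}$ a Hermitian square root of $T_n$. Write $F^A$ for the empirical distribution function of the eigenvalues of $A$, and $m_G(z)=\int(\lambda-z)^{-1}dG(\lambda)$ for the Stieltjes transform of $G$. Our standing assumptions are these.

(a) The entries $X_{ij}$ of the $n\times N$ matrix $X_n$ are independent, with a common law not depending on $n$. They satisfy $\mathsf EX_{11}=0$, $\mathsf E|X_{11}|^2=1$ and $\mathsf E|X_{11}|^4<\infty$. Also $c_n=n/N\to c>0$.

(b) The $n\times n$ matrices $T_n$ are nonrandom, Hermitian and nonnegative definite, $\sup_n\|T_n\|<\infty$, and $H_n=F^{T_n}$ converges weakly to a distribution function $H$.

Two classical results on random matrices will be used. Neither involves a rate of convergence.

The first describes the limiting spectrum [Marčenko and Pastur (1967), Silverstein (1995), Silverstein and Bai (1995)]. Under (a) and (b), $F^{B_n}$ converges weakly, in probability, to a nonrandom $F^{c,H}$. The function $\underline F^{c,H}=(1-c)I_{[0,\infty)}+cF^{c,H}$ is a probability distribution function on $[0,\infty)$. For $z$ in the upper half-plane $\mathbb C^+$, its Stieltjes transform $\underline m=\underline m(z)$ is the only solution in $\mathbb C^+$ of

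$$z=-\frac1{\underline m}+c\int\frac{t}{1+t\underline m}\,dH(t).\tag{1.1}$$

We write $\underline m_n^0$ for the corresponding transform with $(c_n,H_n)$ in place of $(c,H)$.

The second concerns the extreme eigenvalues of $N^{-1}X_nX_n^*$. Under (a), the largest tends in probability to $(1+\sqrt c)^2$. If $c<1$, the smallest tends in probability to $(1-\sqrt c)^2$ [Yin, Bai and Krishnaiah (1988), Bai and Yin (1993); for complex entries see Chapter 5 of Bai and Silverstein (2010)]. These limits account for the interval

$$\mathcal I=\Big[\liminf_n\lambda_{\min}^{T_n}I_{(0,1)}(c)(1-\sqrt c)^2,\ \limsup_n\lambda_{\max}^{T_n}(1+\sqrt c)^2\Big].$$

Put $G_n=n(F^{B_n}-F^{c_n,H_n})$. We prove the following.

**THEOREM 1.1** [Bai and Silverstein (2004)]. *Assume* (a) *and* (b), *and let $f_1,\dots,f_k$ be real functions on $\mathbb R$, analytic on an open interval containing $\mathcal I$.*

(i) *The sequence of random vectors*

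$$\Big(\int f_1\,dG_n,\dots,\int f_k\,dG_n\Big)\tag{1.2}$$

*is tight.*

(ii) *Suppose $X_{11}$ and $T_n$ are real and $\mathsf EX_{11}^4=3$. Then* (1.2) *has a Gaussian weak limit $(X_{f_1},\dots,X_{f_k})$, and for $f,g\in\{f_1,\dots,f_k\}$,*

$$\mathsf EX_f=-\frac1{2\pi i}\oint f(z)\frac{c\int\underline m(z)^3t^2(1+t\underline m(z))^{-3}dH(t)}{\big(1-c\int\underline m(z)^2t^2(1+t\underline m(z))^{-2}dH(t)\big)^2}\,dz,\tag{1.3}$$

$$\operatorname{Cov}(X_f,X_g)=-\frac1{2\pi^2}\oint\!\!\oint\frac{f(z_1)g(z_2)\,\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}\,dz_1\,dz_2.\tag{1.4}$$

*Each contour is positively oriented and surrounds the support of $F^{c,H}$, with $f$ and $g$ analytic on and inside it. The two contours in* (1.4) *are disjoint.*

(iii) *Suppose instead that $X_{11}$ is complex, $\mathsf EX_{11}^2=0$ and $\mathsf E|X_{11}|^4=2$. Then* (1.2) *has a centered Gaussian weak limit whose covariance is half of* (1.4).

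Jonsson (1982) treated Gaussian entries with $T_n=I$. For $T_n=I$, Lytova and Pastur (2009) and Shcherbina (2011) allow general fourth moments and less regular test functions. For general $T_n$, the theorem was extended by Pan and Zhou (2008) and Najim and Yao (2016), and to other models recently by Yin and Zhou (2026) and Hazarika and Paul (2026).

The proofs for general $T_n$ that we know share the main division of the original. The trace of the resolvent is centered at its expectation and shown to be asymptotically Gaussian, and the expectation is then expanded in a separate calculation. The original proof also needs truncation of the entries, tail bounds for the extreme eigenvalues, tightness in a function space, and estimates for products of conditional expectations of resolvents. The argument below needs none of these four, and it has no separate calculation of the bias.

Several of its ingredients are borrowed.

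- The rank-one resolvent identities, the covariance formula for quadratic forms and the use of the martingale CLT are as in Bai and Silverstein (2004). Martingale expansions of log-determinants appear in Hachem, Loubaton and Najim (2008).
- Adding rank-one terms successively goes back to Marčenko and Pastur (1967). Our path is a discrete analogue of the characteristics used by von Soosten and Warzel (2019), Huang and Landon (2019) and, for covariance matrices, Ma and Misiakiewicz (2026).
- Exchanging one summand at a time is Lindeberg's method [see Chatterjee (2006)]. A related interpolation between a matrix and its free model is used by Wang, Lau and Zhou (2026).
- Combining bounds polynomial in $1/|\Im z|$ with the Dynkin–Helffer–Sjöstrand extension follows Najim and Yao (2016), who also use the block-diagonal device below. Absorbing an error into the spectral parameter, as in Section 2, is an idea found in Haagerup and Thorbjørnsen (2005).

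What we have not found elsewhere is the expansion of Section 3, together with the backward recursion of Section 2 that controls it.

We start the proof with notation. The eigenvalues of $B_n$ are those of $N^{-1}X_nX_n^*T_n$, so we may take the nonnegative square root of $T=T_n$. Let

$$r_j=N^{-1/2}T^{1/2}X_{\cdot j},\qquad S_j=\sum_{i\le j}r_ir_i^*,\qquad \varepsilon_j(A)=r_j^*Ar_j-N^{-1}\operatorname{tr}TA,$$

and let $\mathsf E_j$ be conditional expectation given the first $j$ columns of $X_n$. Set $\kappa=2$ in case (ii) and $\kappa=1$ in case (iii). The function $\omega(u)=|u|^2\min(|u|,1)$ satisfies

$$\omega(u+u')\le8\omega(u)+4|u'|^2.\tag{1.5}$$

All we need about the entries is contained in the next lemma, which is proved in the Appendix. We apply it conditionally whenever the matrices are independent of $r_j$.

**LEMMA 1.1.** *For nonrandom $A$ we have $\mathsf E\varepsilon_j(A)=0$ and $\mathsf E|\varepsilon_j(A)|^2\le K\|A\|^2/N$, with $K$ a constant. For every $a>0$,*

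$$\sup_{\|A\|\le a}N\,\mathsf E\,\omega(\varepsilon_j(A))\to0.\tag{1.6}$$

*In case* (iii), *and in case* (ii) *if $A_2$ is symmetric, nonrandom $A_1,A_2$ satisfy*

$$\mathsf E\,\varepsilon_j(A_1)\varepsilon_j(A_2)=\kappa N^{-2}\operatorname{tr}TA_1TA_2.\tag{1.7}$$

For nonreal $z$ put $v=|\Im z|$. Throughout, $O(a)$ denotes a quantity of modulus (or norm) at most $K(1+|z|+1/v)^Ka$, where $K$ is nonrandom and does not depend on $n$, $j$ or $z$. Only finitely many such estimates occur, so one $K$ serves for all of them.

Let $b=b(z)=-z\underline m_n^0(z)$. The path we follow is

$$D_j(z)=S_j+(1-j/N)\,bT-zI,\qquad0\le j\le N.$$

It leads from the nonrandom matrix $bT-zI$ to $B_n-zI$. Step $j$ removes $bT/N$ and inserts $r_jr_j^*$. Define

$$Q_j(z)=\big(S_{j-1}+(1-j/N)\,bT-zI\big)^{-1},\qquad Y_j(z)=b\,\varepsilon_j(Q_j(z)).$$

The $Y_j$ are martingale differences, because $Q_j$ involves only $r_1,\dots,r_{j-1}$. Finally, let $M_n=n(m_{F^{B_n}}-m_{F^{c_n,H_n}})$ and

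$$\zeta(z)=-\frac1{\underline m(z)},\qquad\Delta(z_1,z_2)=\frac{\zeta(z_1)-\zeta(z_2)}{z_1-z_2},\qquad\Delta(z,z)=\zeta'(z).$$

**LEMMA 1.2.** *Under* (a) *and* (b), *$Q_j(z)$ exists for nonreal $z$ and $bQ_j=O(1)$. There is a random function $L_n$, analytic off the real axis, with $L_n'=-M_n$ and*

$$L_n(z)=\sum_{j=1}^NY_j(z)+\rho_n(z),\qquad\mathsf E|\rho_n(z)|=O(1).\tag{1.8}$$

*In cases* (ii) *and* (iii), *for nonreal $z,z_1,z_2$, we have $\Delta(z_1,z_2)\notin(-\infty,0]$. With the principal logarithm, the following limits hold in $L^1$:*

$$\sum_{j=1}^N\mathsf E_{j-1}Y_j(z_1)Y_j(z_2)\to\kappa\log\Delta(z_1,z_2),\qquad\rho_n(z)\to\frac{1-\kappa}2\log\zeta'(z).\tag{1.9}$$

Let us deduce the theorem. Choose a compact interval $\mathcal I'$ that contains $\mathcal I$ in its interior and lies in an open interval $J$ on which all the $f_i$ are analytic.

The extreme eigenvalues of $B_n$ are bounded by the products of those of $T$ and $N^{-1}X_nX_n^*$. So the spectrum of $B_n$ lies in $\mathcal I'$ with probability tending to one. As $\mathcal I'$ can be taken arbitrarily close to $\mathcal I$, the support of $F^{c,H}$ lies in $\mathcal I$. Apply this last conclusion, for fixed $n$, to block-diagonal population matrices made of more and more copies of $T_n$, with ratio $c_n$. It shows that $F^{c_n,H_n}$ is supported in

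$$\big[\lambda_{\min}^{T_n}I_{(0,1)}(c_n)(1-\sqrt{c_n})^2,\ \lambda^{T_n}_{\max}(1+\sqrt{c_n})^2\big],$$

and hence in $\mathcal I'$ for large $n$.

Take $\chi\in C_c^\infty(J)$ real and equal to 1 near $\mathcal I'$. Take $\theta\in C_c^\infty(\mathbb R)$ real, even and equal to 1 near 0, with support so small that the $f_i$ extend analytically to a neighborhood of $\operatorname{supp}\chi\times\operatorname{supp}\theta$. Fix an integer $\ell\ge K+1$. For a real linear combination $f$ of the $f_i$ and $z=x+iy$, put

$$\tilde f(z)=f(z)\,\theta(y)\sum_{l=0}^{\ell}\chi^{(l)}(x)\frac{(iy)^l}{l!},\qquad\psi_f=\frac1\pi\partial\bar\partial\tilde f,$$

where $\partial,\bar\partial=\frac12(\partial_x\mp i\partial_y)$. Near the real axis, $\bar\partial\tilde f=f(z)\chi^{(\ell+1)}(x)(iy)^\ell/(2\,\ell!)$. Thus $\psi_f$ has compact support and is bounded by a multiple of $v^K$, so it can be integrated against any $O(1)$ function. Also $\psi_f(\bar z)=\overline{\psi_f(z)}$.

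Let $\mathcal C$ be a contour around $\mathcal I'$, on and inside which $\tilde f=f$. Suppose $h$ is analytic off the real axis and bounded by a multiple of $v^{-K}$ on the support of $\tilde f$, and that $h'$ continues analytically to $\mathbb C\setminus\mathcal I'$. Integrate by parts in each half-plane, and then apply Green's formula outside $\mathcal C$. With $d^2z$ denoting area measure, this gives

$$\int\psi_fh\,d^2z=-\frac1\pi\int(\bar\partial\tilde f)\,h'\,d^2z=\frac1{2\pi i}\oint_{\mathcal C}f(z)h'(z)\,dz.\tag{1.10}$$

Since $|L_n'|\le2n/v$, we may take $h=L_n$ whenever $G_n$ is carried by $\mathcal I'$. By Cauchy's formula, with probability tending to one,

$$\int f\,dG_n=-\frac1{2\pi i}\oint_{\mathcal C}fM_n\,dz=\sum_{j=1}^NZ_j+\int\psi_f\rho_n\,d^2z,\tag{1.11}$$

where

$$Z_j=\int\psi_fY_j\,d^2z=\varepsilon_j(A_j),\qquad A_j=\int\psi_f\,bQ_j\,d^2z.$$

The matrix $A_j$ depends only on $r_1,\dots,r_{j-1}$, and its norm is bounded by a constant. It is Hermitian, because replacing $z$ by $\bar z$ turns $bQ_j$ into its adjoint. So the $Z_j$ are real martingale differences. By Lemma 1.1 their sum is bounded in $L^2$, and by (1.8) the last term of (1.11) is bounded in $L^1$. This proves (i).

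In cases (ii) and (iii) we use dominated convergence in (1.9). The required bounds are (1.8) and $\mathsf E_{j-1}|Y_j|^2=O(1/N)$. We find that, in $L^1$,

$$\int\psi_f\rho_n\,d^2z\to\mu(f):=\frac{1-\kappa}2\int\psi_f\log\zeta'\,d^2z\tag{1.12}$$

and $\sum_j\mathsf E_{j-1}Z_j^2\to\sigma(f,f)$, where

$$\sigma(f,g):=\kappa\iint\psi_f(z_1)\psi_g(z_2)\log\Delta(z_1,z_2)\,d^2z_1\,d^2z_2.\tag{1.13}$$

For $0<\eta\le1$, (1.6) gives

$$\sum_j\mathsf EZ_j^2I_{\{|Z_j|\ge\eta\}}\le\eta^{-1}\sum_j\mathsf E\omega(Z_j)\to0.$$

These are the two hypotheses of the martingale CLT [Billingsley (1995), Theorem 35.12], so $\sum_jZ_j$ converges weakly to $N(0,\sigma(f,f))$. If $\sigma(f,f)=0$, the sum simply tends to zero in $L^2$. Since $\mu$ is linear and $\sigma$ is symmetric and bilinear, the Cramér–Wold device shows that (1.2) has a Gaussian limit with mean $\mu$ and covariance $\sigma$.

It remains to prove Lemma 1.2 and to evaluate $\mu$ and $\sigma$. Section 2 estimates $\operatorname{tr}TQ_j$, Section 3 proves (1.8), and Section 4 proves (1.9). Section 5 turns (1.12) and (1.13) into the contour integrals of the theorem.

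## 2. Convergence of $N^{-1}\operatorname{tr}TQ_j(z)$.

We first collect two facts about resolvents. Fix a nonreal $z$. Let $W=\{a-a'z:a,a'\ge0\}$ be the convex cone generated by $1$ and $-z$, and let $\overline W$ be its complex conjugate.

**LEMMA 2.1.** *Let $P$ be nonnegative definite and $w\in W$. Then $Q=(P+wT-zI)^{-1}$ exists, $\|Q\|\le1/v$, and $\operatorname{tr}AQ\in\overline W$ for every nonnegative definite $A$. If $q\in\overline W$, then*

$$\frac{\Im\,[z(1+q)]}{\Im z}\ge1,\qquad\frac1{|1+q|}\le\frac{|z|}v,\qquad\frac1{1+q}\in W.$$

PROOF. Let $D=P+wT-zI$. For every vector $y$ we have $y^*Dy\in W$ and $|\Im\,y^*Dy|\ge v\|y\|^2$. Hence $D$ is invertible and $\|Q\|\le1/v$. With $y=Qx$ we get $x^*Qx=\overline{y^*Dy}\in\overline W$, and the claim about $\operatorname{tr}AQ$ follows by diagonalizing $A$. If $q=a-a'\bar z$, then $z(1+q)=(1+a)z-a'|z|^2$, which gives both inequalities. Lastly, $(1+q)^{-1}=(1+\bar q)/|1+q|^2\in W$. $\square$

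The formula

$$b=\int\frac{|z|^2-xz}{|x-z|^2}\,d\underline F^{c_n,H_n}(x)$$

shows that $b\in W$, and clearly $|b|\le|z|/v$. So Lemma 2.1 applies to all the $D_j^{-1}$ and $Q_j$, and $bQ_j=O(1)$.

For $w\in W$ put $\gamma(w)=N^{-1}\operatorname{tr}T(wT-zI)^{-1}$. If $w\ne0$ and $m=-w/z$, then

$$-\frac1m+c_n\int\frac{t\,dH_n(t)}{1+tm}=\frac zw-z\gamma(w).\tag{2.1}$$

Take $w=b$ and write $\gamma=\gamma(b)$. Then (1.1) reads

$$b(1+\gamma)=1.\tag{2.2}$$

Next we compare the two kinds of step. Let $Q$ be as in Lemma 2.1. For $w'\in W$ with $w'=O(1)$, two applications of the resolvent identity give

$$(Q^{-1}+w'T/N)^{-1}=Q-(w'/N)QTQ+O(N^{-2}).\tag{2.3}$$

For a vector $r$, put $\widetilde Q=(Q^{-1}+rr^*)^{-1}$ and $\beta=(1+r^*Qr)^{-1}$. Then $\beta=O(1)$ by Lemma 2.1, and

$$\widetilde Q=Q-\beta Qrr^*Q,\qquad\widetilde Qr=\beta Qr,\qquad r^*\widetilde Q=\beta r^*Q.\tag{2.4}$$

**LEMMA 2.2.** *Let $Q$ be nonrandom and $r=r_j$. Put $p=N^{-1}\operatorname{tr}(TQ)^2$ and $\beta_0=(1+N^{-1}\operatorname{tr}TQ)^{-1}$. Then*

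$$\operatorname{tr}T\widetilde Q=\operatorname{tr}TQ-\beta_0p-\eta,\qquad\mathsf E|\eta|^2=O(1/N),\qquad\mathsf E\eta=O(1/N).\tag{2.5}$$

*Moreover, uniformly in $j$ and in nonrandom $w\in W$,*

$$\operatorname{Var}\big(\operatorname{tr}T(S_j+wT-zI)^{-1}\big)=O(1).\tag{2.6}$$

PROOF. We have $\beta-\beta_0=-\beta\beta_0\varepsilon_j(Q)$. By (2.4),

$$\operatorname{tr}T(Q-\widetilde Q)=\beta\big(p+\varepsilon_j(QTQ)\big)=\beta_0p+\beta e,\qquad e=\varepsilon_j(QTQ)-\beta_0p\,\varepsilon_j(Q).$$

Thus $\eta=\beta e$, where $\mathsf Ee=0$ and $\mathsf E|e|^2=O(1/N)$. This gives the bound on $\mathsf E|\eta|^2$. The Cauchy–Schwarz inequality gives $\mathsf E\eta=\mathsf E(\beta-\beta_0)e=O(1/N)$.

For (2.6) we use the Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. It states that a function $U$ of independent $r_1,\dots,r_j$ satisfies $\operatorname{Var}U\le\sum_i\mathsf E|U-U_i|^2$ whenever $U_i$ does not involve $r_i$. Apply (2.5) conditionally, with $Q$ the resolvent from which $r_ir_i^*$ is omitted, and take $U_i=\operatorname{tr}TQ-\beta_0p$. Each term of the sum is then $O(1/N)$. $\square$

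We can now show that $N^{-1}\operatorname{tr}TQ_j$ hardly moves along the path.

**LEMMA 2.3.** *Let $\delta_j=N^{-1}\operatorname{tr}TQ_j-\gamma$. Then $\mathsf E|\delta_j|^2=O(N^{-2})$.*

PROOF. By conjugation we may assume $z\in\mathbb C^+$. By (2.6) it is enough to prove $\mathsf E\delta_j=O(1/N)$. We construct a second path whose steps balance by definition, and then show that it is close to the first.

Start from $w_N=0$, and for $j=N,N-1,\dots,1$ set

$$R_j=(S_{j-1}+w_jT-zI)^{-1},\qquad q_j=N^{-1}\mathsf E\operatorname{tr}TR_j,\qquad b_j=\frac1{1+q_j},\qquad w_{j-1}=w_j+\frac{b_j}N.$$

By induction and Lemma 2.1, the nonrandom numbers $b_j$ and $w_j$ lie in $W$, and $q_j$ and $b_j$ are $O(1)$.

Let $h_j=\mathsf E\operatorname{tr}T(S_j+w_jT-zI)^{-1}$ and $p_j=N^{-1}\operatorname{tr}(TR_j)^2$. The matrices inverted in $h_j$ and $h_{j-1}$ are $R_j^{-1}+r_jr_j^*$ and $R_j^{-1}+b_jT/N$. So (2.5) and (2.3) give

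$$h_j=Nq_j-\mathsf E\frac{p_j}{1+N^{-1}\operatorname{tr}TR_j}+O(1/N),\qquad h_{j-1}=Nq_j-\mathsf E\frac{p_j}{1+q_j}+O(1/N).$$

By (2.6), $\mathsf E|N^{-1}\operatorname{tr}TR_j-q_j|=O(1/N)$, and therefore $h_j-h_{j-1}=O(1/N)$. Summing, we get $h_{j-1}=h_0+O(1)$, where $h_0=N\gamma(w_0)$. Hence

$$q_j=\gamma(w_0)+O(1/N),\qquad1\le j\le N.\tag{2.7}$$

It follows that $b_j(1+\gamma(w_0))=1+O(1/N)$. Since $w_0$ is the average of the $b_j$,

$$w_0(1+\gamma(w_0))=1+O(1/N).\tag{2.8}$$

This is (2.2) up to a small error, which we now move into $z$. The number $m=-w_0/z$ is the average of the numbers $-1/[z(1+q_j)]$. Each denominator is $O(1)$ and has imaginary part at least $v$. Hence $m\in\mathbb C^+$, $|m|\le1/v$ and $1/\Im m=O(1)$.

Let $\tilde z$ be the value of (2.1) at $w=w_0$. By (2.8),

$$\tilde z-z=\frac{w_0(1+\gamma(w_0))-1}{m}=O(1/N).$$

If $|\tilde z-z|\le v/2$, uniqueness in (1.1) gives $m=\underline m_n^0(\tilde z)$, so $|m-\underline m_n^0(z)|\le2|\tilde z-z|/v^2$. If $|\tilde z-z|>v/2$, then $|m-\underline m_n^0(z)|\le2/v\le4|\tilde z-z|/v^2$. In both cases $w_0=b+O(1/N)$.

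The resolvent identity and (2.7) now give $q_j=\gamma+O(1/N)$. Hence $b_j=b+O(1/N)$ and $w_j=(1-j/N)b+O(1/N)$. Thus $Q_j-R_j=O(1/N)$, and $\mathsf E\delta_j=q_j-\gamma+O(1/N)=O(1/N)$. $\square$

## 3. Expansion of $L_n(z)$.

Put

$$u_j=b(r_j^*Q_jr_j-\gamma)=Y_j+b\delta_j,\qquad\varphi_j(z_1,z_2)=b(z_1)b(z_2)\,N^{-1}\operatorname{tr}TQ_j(z_1)TQ_j(z_2).$$

For $0\le s\le1$, (2.2) gives

$$1+su_j=b\big(1+(1-s)\gamma+s\,r_j^*Q_jr_j\big).$$

The number $(1-s)\gamma+s\,r_j^*Q_jr_j$ lies in $\overline W$, and $1/b=1+\gamma=O(1)$. So $(1+su_j)^{-1}=O(1)$ by Lemma 2.1. We may therefore define functions analytic off the real axis by

$$\alpha_j=\int_0^1\frac{u_j\,ds}{1+su_j},\qquad\hat\alpha_j=\frac bN\int_0^1\operatorname{tr}T\big(Q_j^{-1}+sbT/N\big)^{-1}ds.$$

Both integrands are logarithmic derivatives in $s$. Since $D_j=Q_j^{-1}+r_jr_j^*$ and $D_{j-1}=Q_j^{-1}+bT/N$,

$$e^{\alpha_j}=b(1+r_j^*Q_jr_j)=b\det D_j\det Q_j,\qquad e^{\hat\alpha_j}=\det D_{j-1}\det Q_j.$$

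Define $L_n=\sum_{j=1}^N(\alpha_j-\hat\alpha_j+b\gamma)$. The determinants telescope, and $b\gamma=1-b$, so

$$e^{L_n}=b^Ne^{N(1-b)}\,\frac{\det(B_n-zI)}{\det(bT-zI)}.\tag{3.1}$$

Take the logarithmic derivative of (3.1) in $z$. The coefficient of $b'$ is $N(1/b-1-\gamma)$, which vanishes by (2.2). What is left is

$$L_n'=-\operatorname{tr}(B_n-zI)^{-1}+\operatorname{tr}(bT-zI)^{-1}.$$

To identify the last trace, note that

$$n+z\operatorname{tr}(bT-zI)^{-1}=Nb\gamma=N(1-b)=n+z\,n\,m_{F^{c_n,H_n}}(z),$$

where the final equality comes from the definitions of $b$ and $\underline F^{c_n,H_n}$. Hence $L_n'=-M_n$.

Now expand each term. Both $(1+su_j)^{-1}$ and $su_j/(1+su_j)=1-(1+su_j)^{-1}$ are $O(1)$, so

$$\alpha_j=u_j-\frac{u_j^2}2+\int_0^1\frac{s^2u_j^3}{1+su_j}\,ds=u_j-\frac{u_j^2}2+O(\omega(u_j)).$$

By (2.3),

$$\hat\alpha_j=\frac bN\operatorname{tr}TQ_j-\frac{\varphi_j(z,z)}{2N}+O(N^{-2}).$$

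The first-order terms combine exactly: $u_j-(b/N)\operatorname{tr}TQ_j+b\gamma=Y_j$. Thus $L_n=\sum_jY_j+\rho_n$, with

$$\rho_n=\frac1{2N}\sum_{j=1}^N\varphi_j(z,z)-\frac12\sum_{j=1}^Nu_j^2+O\Big(\frac1N+\sum_{j=1}^N\omega(u_j)\Big).\tag{3.2}$$

Here $\varphi_j(z,z)=O(1)$ and $\omega(u_j)\le|u_j|^2$. Lemmas 1.1 and 2.3 give $\mathsf E|u_j|^2=O(1/N)$. Therefore $\mathsf E|\rho_n|=O(1)$, and (1.8) is proved.

## 4. Convergence of the conditional covariances and of $\rho_n(z)$.

Both limits in (1.9) come from the limit of $N^{-1}\sum_j\varphi_j$. In this section the spectral parameters are fixed and nonreal. The symbol $o(1)$ denotes a variable that tends to zero in $L^1$, uniformly in the column indices.

Let $\zeta_n=-1/\underline m_n^0$, so that $\zeta_n=z/b=z+z\gamma$. For $z\in\mathbb C^+$ this sequence is bounded and has imaginary part at least $v$. Every limit point of $\underline m_n^0(z)$ therefore lies in $\mathbb C^+$ and solves (1.1). Hence $\zeta_n\to\zeta$ at every nonreal point.

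Take $z_1\ne z_2$ and put $s=j/N$. Write $Q^{(1)},Q^{(2)}$ and $b^{(1)},b^{(2)}$ for the values of $Q_j$ and $b$ at $z_1,z_2$. The multiples of $I$ cancel in $z_1(Q^{(2)})^{-1}-z_2(Q^{(1)})^{-1}$, and so

$$z_1Q^{(1)}-z_2Q^{(2)}=Q^{(1)}\Big[(z_1-z_2)S_{j-1}+(1-s)\,b^{(1)}b^{(2)}\big(\zeta_n(z_1)-\zeta_n(z_2)\big)T\Big]Q^{(2)}.$$

Multiply by $T$, take $N^{-1}\operatorname{tr}$, and divide by $z_1-z_2$. On the left use Lemma 2.3 and $z\gamma=\zeta_n-z$. With $\Delta=\Delta(z_1,z_2)$ and $\varphi_j=\varphi_j(z_1,z_2)$, we obtain

$$\Delta-1=\frac1N\sum_{i<j}r_i^*Q^{(2)}TQ^{(1)}r_i+(1-s)\Delta\varphi_j+o(1).\tag{4.1}$$

Fix $i<j$. For $l=1,2$, let $\widehat Q^{(l)}$ be $Q^{(l)}$ with $r_ir_i^*$ omitted, and put $\beta^{(l)}=(1+r_i^*\widehat Q^{(l)}r_i)^{-1}$. By (2.4),

$$r_i^*Q^{(2)}TQ^{(1)}r_i=\beta^{(1)}\beta^{(2)}\,r_i^*\widehat Q^{(2)}T\widehat Q^{(1)}r_i.$$

The difference $\widehat Q^{(l)}-Q^{(l)}$ has rank at most one and bounded norm. Lemmas 1.1 and 2.3 therefore give

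$$\beta^{(l)}=b^{(l)}+o(1),\qquad r_i^*\widehat Q^{(2)}T\widehat Q^{(1)}r_i=N^{-1}\operatorname{tr}TQ^{(1)}TQ^{(2)}+o(1).$$

The $\beta^{(l)}$ and the normalized trace are bounded. So each summand in (4.1) equals $\varphi_j+o(1)$, and

$$\big[s+(1-s)\Delta\big]\varphi_j=\Delta-1+o(1).\tag{4.2}$$

This also holds when $z_2=z_1$. Indeed, the error in (4.2) is analytic in $z_2$, with a locally uniform nonrandom bound. Its value at $z_1$ is its average over a small circle about $z_1$, and dominated convergence applies.

Suppose that $s_0+(1-s_0)\Delta=0$ for some $s_0\in[0,1]$. Let $j/N\to s_0$ in (4.2). Since $\varphi_j$ is bounded, we get $\Delta=1$, which contradicts the supposition. Thus $\Delta\notin(-\infty,0]$, and the bracket in (4.2) is bounded away from zero. Dividing by it and summing over $j$, we find that, in $L^1$,

$$\frac1N\sum_{j=1}^N\varphi_j(z_1,z_2)\to\int_0^1\frac{(\Delta-1)\,ds}{s+(1-s)\Delta}=\log\Delta(z_1,z_2).\tag{4.3}$$

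Now assume case (ii) or (iii). In case (ii) the matrices $Q_j$ are symmetric. In either case (1.7) gives

$$\mathsf E_{j-1}Y_j(z_1)Y_j(z_2)=\frac\kappa N\varphi_j(z_1,z_2),$$

and the first limit in (1.9) follows from (4.3).

For the second, let $\tau_n=\sum_j\mathsf E\omega(Y_j)$, which tends to zero by (1.6). Since $u_j=Y_j+b\delta_j$, Lemma 2.3, (1.5) and the Cauchy–Schwarz inequality give

$$\sum_j\mathsf E\omega(u_j)\to0,\qquad\sum_j\mathsf E|u_j^2-Y_j^2|\to0.$$

Split $Y_j^2$ according to whether $|Y_j|\le1$. Using the orthogonality of martingale differences for the bounded parts and the triangle inequality for the rest, we get

$$\mathsf E\Big|\sum_j\big(Y_j^2-\mathsf E_{j-1}Y_j^2\big)\Big|\le\tau_n^{1/2}+2\tau_n\to0.$$

Hence $\sum_ju_j^2\to\kappa\log\zeta'(z)$ in $L^1$. Inserting this and (4.3) into (3.2) gives $\rho_n\to\frac12(1-\kappa)\log\zeta'(z)$ in $L^1$. This completes the proof of Lemma 1.2.

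## 5. Calculation of the means and covariances.

Let $\mathcal S\subset\mathcal I$ be the support of $F^{c,H}$. To apply (1.10), we check that $\zeta$ is analytic and one-to-one on $\mathbb C\setminus\mathcal S$.

The function $\underline m=-(1-c)/z+c\,m_{F^{c,H}}$ is meromorphic on this set, and it has no nonreal zeros. It has no real zero there either. At such a zero, multiplying (1.1) by $\underline m$ and passing to the limit would give $0=-1$. So $\zeta$ is analytic on $\mathbb C\setminus\mathcal S$, and it is real at the real points of that set.

For nonreal $z$, (1.1) becomes

$$z=\zeta+c\int\frac{t\zeta}{\zeta-t}\,dH(t),\tag{5.1}$$

so $\zeta$ is one-to-one off the real axis. Suppose it took the same value at two points of $\mathbb C\setminus\mathcal S$. By the open mapping theorem, disjoint discs about these points would have images sharing a nonreal value. That value would have two nonreal preimages, which is impossible.

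It follows that $\Delta$ is analytic and has no zeros on $(\mathbb C\setminus\mathcal S)^2$, the diagonal included. In particular, the derivatives of $\log\zeta'$ and $\log\Delta$ continue analytically across $\mathbb R\setminus\mathcal S$. The growth condition in (1.10) holds for these logarithms by (4.3), since the $\varphi_j$ are bounded by the product of an $O(1)$ term at $z_1$ and one at $z_2$.

Applying (1.10) to (1.12) gives

$$\mu(f)=-\frac{\kappa-1}{2\pi i}\oint_{\mathcal C}f(z)\frac{\zeta''(z)}{2\zeta'(z)}\,dz.$$

Differentiate (5.1) twice and use $1/(\zeta-t)=-\underline m/(1+t\underline m)$. The result is

$$\frac1{\zeta'}=1-c\int\frac{\underline m^2t^2}{(1+t\underline m)^2}\,dH(t),\qquad\frac{\zeta''}{2\zeta'}=(\zeta')^2\,c\int\frac{\underline m^3t^2}{(1+t\underline m)^3}\,dH(t).$$

So $\mu(f)$ equals (1.3) when $\kappa=2$, and it vanishes when $\kappa=1$.

Applying (1.10) to (1.13), one variable at a time, gives

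$$\sigma(f,g)=-\frac\kappa{4\pi^2}\oint_{\mathcal C}\!\oint_{\mathcal C}f(z_1)g(z_2)\,\frac{\partial^2\log\Delta}{\partial z_1\,\partial z_2}\,dz_1\,dz_2,$$

where, for $z_1\ne z_2$,

$$\frac{\partial^2\log\Delta}{\partial z_1\,\partial z_2}=\frac{\zeta'(z_1)\zeta'(z_2)}{(\zeta(z_1)-\zeta(z_2))^2}-\frac1{(z_1-z_2)^2}=\frac{\underline m'(z_1)\underline m'(z_2)}{(\underline m(z_1)-\underline m(z_2))^2}-\frac1{(z_1-z_2)^2}.$$

The kernels $\zeta''/\zeta'$ and $\partial^2\log\Delta/\partial z_1\partial z_2$ are analytic off $\mathcal S$. We may therefore replace $\mathcal C$ by any contours allowed in the theorem, reading the integrands by continuity on the real axis.

For two disjoint contours, the term $(z_1-z_2)^{-2}$ contributes nothing, as one sees by integrating over the inner contour first. Thus $\sigma(f,g)$ equals (1.4) when $\kappa=2$, and half of it when $\kappa=1$. Theorem 1.1 is proved. $\square$

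## APPENDIX

We prove Lemma 1.1. Let $(x_1,\dots,x_n)^T$ be the $j$th column of $X_n$, and put $C=(c_{ik})=T^{1/2}AT^{1/2}$. Then

$$N\varepsilon_j(A)=\sum_ic_{ii}(|x_i|^2-1)+\sum_{i\ne k}c_{ik}\bar x_ix_k.\tag{A.1}$$

Both sums are centered, and diagonal terms are uncorrelated with off-diagonal ones. The product of two off-diagonal terms has mean zero unless they involve the same pair of indices. So, with $C_1,C_2$ corresponding to $A_1,A_2$,

$$N^2\,\mathsf E\varepsilon_j(A_1)\varepsilon_j(A_2)=\operatorname{tr}C_1C_2+|\mathsf Ex_1^2|^2\operatorname{tr}C_1C_2^T+\big(\mathsf E|x_1|^4-|\mathsf Ex_1^2|^2-2\big)\sum_i(C_1)_{ii}(C_2)_{ii}.$$

This gives (1.7). Taking $A_1=A$ and $A_2=A^*$ gives the bound on the second moment.

For (1.6) we use the fact that complex martingale differences $d_i$ satisfy

$$\Big\|\sum_id_i\Big\|_4^2\le8\sum_i\|d_i\|_4^2.\tag{A.2}$$

To see this, let $S$ be a partial sum of a real martingale and $d$ the next difference. Since $\mathsf ES^3d=0$, Hölder's inequality gives

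$$\mathsf E(S+d)^4\le\|S\|_4^4+6\|S\|_4^2\|d\|_4^2+4\|S\|_4\|d\|_4^3+\|d\|_4^4\le\big(\|S\|_4^2+4\|d\|_4^2\big)^2.$$

Induction, applied to the real and imaginary parts, yields (A.2).

Fix a level $M$, and let $y_i$ be $|x_i|^2I_{\{|x_i|\le M\}}$ minus its mean. Write (A.1) as $U+V$, where $V=\sum_ic_{ii}(|x_i|^2-1-y_i)$ and $U$ is the sum of the martingale differences

$$d_i=c_{ii}y_i+\bar x_i\sum_{k<i}c_{ik}x_k+x_i\sum_{k<i}c_{ki}\bar x_k.$$

For $\|A\|\le a$, the rows and columns of $C$ have bounded Euclidean length. Apply (A.2) to the two inner sums, which are independent of $x_i$. This gives $\|d_i\|_4\le K_M$, with $K_M$ independent of $n$, $i$ and $A$. A second application gives $\|U\|_4^2\le8K_M^2n$. Also

$$\mathsf E|V|^2\le n\|C\|^2\,\mathsf E|x_1|^4I_{\{|x_1|>M\}}.$$

By (1.5) and $\omega(u)\le|u|^3$,

$$N\,\mathsf E\omega(\varepsilon_j(A))\le8N^{-2}\big(8K_M^2n\big)^{3/2}+4c_na^2\|T\|^2\,\mathsf E|x_1|^4I_{\{|x_1|>M\}}.$$

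Letting $n\to\infty$ and then $M\to\infty$ proves (1.6). $\square$
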